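# SubRefine: Minimax Estimation for Stochastic Block Models under Node Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Stochastic Block Model (SBM) is a standard way to summarize a network, but a few misbehaving nodes can ruin the fit. We study the estimation of the connectivity matrix of an SBM with $n$ nodes, $K$ communities and edge probabilities at most $\rho$, when an adversary rewires $\gamma n$ nodes. The bound of Bianco, Keribin and Naulet gives at best an entrywise $\ell_1$ error of order $K^3\sqrt{\rho/n}$, and it depends on an unobservable overlap with the true communities. For separated communities of size $\Omega(n/K)$, we prove that the minimax error has order
$$\frac{K^3\sqrt\rho}{n}+\gamma K^2\sqrt{\frac\rho n},$$
with no logarithmic factor. Our estimator needs no overlap assumption. It tolerates a number of outliers up to any fixed fraction below one half of the smallest community, which is the exact breakdown point. For fixed $K$, the rate is attained in polynomial time.

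## 1 INTRODUCTION

The Stochastic Block Model (Holland et al., 1983) describes a network by $K$ hidden communities $\Omega_1,\dots,\Omega_K$ and a matrix $\Gamma$ of connection probabilities between them. On clean data, one estimates $\Gamma$ by clustering the nodes and averaging each block of the adjacency matrix $A$. Both operations can fail when an adversary controls the edges of a fraction $\gamma$ of the nodes.

Bianco, Keribin and Naulet (2025) address this by searching for a subgraph $S=S_1\cup\dots\cup S_K$ that is spectrally close to its block-averaged version $\hat Q(S)$. Let $F$ be the set of inliers. Their Theorem 3.1 states that the block averages $\hat\Gamma$ satisfy
$$\sum_{k\le l}|\Gamma_{kl}-\hat\Gamma_{kl}|\le\frac{K^2}{\min_k|\Omega_k\cap S_k\cap F|}\Big(\max_k\Gamma_{kk}+\|A_F-\mathbb E[A]_F\|+\|A_S-\hat Q(S)\|\Big).\tag{1}$$

This leaves three gaps. First, the denominator cannot be observed, and no search procedure is shown to make it positive. Second, when it has order $n/K$ and both norms have their natural order $\sqrt{\rho n}$, the bound is $K^3\sqrt{\rho/n}$, however small $\gamma$ is. The authors note the difficulty of making the role of $\gamma$ explicit for $K>1$. Third, the amount of corruption that can be tolerated is not identified. We close these gaps for separated communities.

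**Our Contributions**

- We give a refinement of $\hat\Gamma$ whose error is governed by the number of nodes that the subgraph gets wrong (Theorem 3.1). Like (1), this result assumes no separation.
- We give a subgraph search with a proved overlap. With the refinement, it improves the best case of (1) by a factor $n^{-1/2}+\gamma/K$ (Theorem 3.2). The matrix $\Gamma$ need not be assortative or invertible.
- We prove that the rate is optimal in all of $n,K,\rho,\gamma$, that the breakdown point is optimal, and that separation cannot simply be dropped (Theorem 3.3).

### 1.1 Related Work

For one community, Acharya et al. (2022) obtained the optimal rate up to logarithms. Chen et al. (2025) reached bounded degrees and breakdown point $1/2$ in polynomial time, with a remaining logarithmic factor in $1/\gamma$.

For several communities, Chen et al. (2024, Theorem 1.5) estimate the normalized edge probabilities of a balanced SBM of average degree $d$ with mean squared error $O(K/d+\gamma)$. This does not vanish for fixed $\gamma$. Gaucher et al. (2021) estimate edge probabilities with outliers at the rate $\sqrt{K\rho/n}$ per entry. Neither result needs separation, and neither goes below order $n^{-1/2}$ on dense graphs. Liu and Moitra (2022), Ding et al. (2025) and Hopkins et al. (2026) study optimal robust recovery of the labels.

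Several ingredients below come from earlier work. Our filter extends those of Diakonikolas et al. (2019) and Acharya et al. (2022); filtering with a whole eigenspace appears in Diakonikolas et al. (2021). Enumeration after low-rank approximation goes back to Frieze and Kannan (1999). The clustering arguments adapt Lei and Rinaldo (2015) and Lu and Zhou (2016). The refinement is a minimum-distance estimator (Yatracos, 1985) calibrated by simulation (Gouriéroux et al., 1993). It uses a sup-inf regularization in the spirit of Lasry and Lions (1986), and Lipschitz extension in node distance, as in Kasiviswanathan et al. (2013). The coupling in our lower bound follows Acharya et al. (2022).

## 2 SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm{Fr}}$ for the Frobenius norm, and $\circ$ for the entrywise product. A subscript set selects a principal submatrix of a matrix indexed by pairs of nodes, and selects rows otherwise. For a symmetric $K\times K$ matrix $B$, let $B_k$ be its $k$-th row and let $\|B\|_1=\sum_{k\le l}|B_{kl}|$. For a label vector $y$, let $B[y]$ be the matrix with entries $B_{y_iy_j}$. The set of symmetric $K\times K$ matrices with entries $\pm1$ is $\mathcal T$, and $\operatorname{sign}(0)=1$.

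**Graphs.** We condition on the true labels $z$, with membership matrix $Z$ and community sizes $n_k=|\Omega_k|$. The clean adjacency matrix $A^0$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli$(\Gamma_{z_iz_j})$ variables. Put $E=A^0-\Gamma[z]$. Throughout,
$$K\ge2,\qquad \max_{k,l}\Gamma_{kl}\le\rho\le1,\qquad \rho n\ge K^2\log n,\qquad \sigma:=C_0\sqrt{\rho n},$$
where $K$ and $\rho$ are known and $C_0$ is a large absolute constant. The *separation* is
$$s=\frac1{K\rho}\min_{k\ne k'}\sum_l n_l(\Gamma_{kl}-\Gamma_{k'l})^2 .$$
For a fixed $\Gamma$ with distinct rows and fixed community proportions, $s$ has order $n$.

**Subgraphs.** A *labelled subgraph* is a node set $S$ with labels $y\in\{1,\dots,K\}^S$, parts $S_k$ and membership matrix $Y$. Let $\Pi$ be the orthogonal projector onto the column space of $Y$. The block averages $\hat\Gamma$ are defined by $\hat\Gamma[y]=\Pi A_S\Pi$, and are zero on empty parts. With $R=A_S-\hat\Gamma[y]$, the cost in (1) is $c(S)=\|R\|$. We also use the observable *signed cost*
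$$c_*(S)=\max_{T\in\mathcal T}\max\Big\{\|R\circ T[y]\|,\ \max_k\frac{\|((R\circ T[y])\mathbf 1)_{S_k}\|}{\sqrt{|S_k|}}\Big\},$$
taken to be infinite if a part is empty. Each of the $K$ row blocks of $R\circ T[y]$ is a row block of $R$ times a diagonal sign matrix. Hence
$$c(S)\le c_*(S)\le\sqrt{n/\min_k|S_k|}\;c(S).\tag{2}$$
Finally, put
$$G_k=\Omega_k\cap S_k\cap F,\qquad G=\bigcup_kG_k,\qquad \mu=\min_k|G_k|,\qquad h=n-|G|.$$
Thus $\mu$ is the denominator of (1), and $h$ counts the nodes that are corrupted, discarded or mislabelled.

**Problem Statement.** An adversary sees $(\Gamma,z,A^0)$ and chooses a set $F$ with $|F|\ge(1-\gamma)n$. It then outputs any adjacency matrix $A$ with $A_F=A^0_F$. The loss $\operatorname{err}(B,\Gamma)$ is the minimum of $\|B-\Gamma\|_1$ over renamings of the $K$ labels.

## 3 MAIN RESULTS

All proofs are in the supplementary material.

### 3.1 Error Bound

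We replace block sums by a trimmed sum on which each node has bounded influence. For a symmetric matrix $M$ with $\|M\|\le\lambda/2$, define
$$\Phi(M)=\min_u\max_v\Big\{(\mathbf 1-u-v)^tM(\mathbf 1-u-v)+\lambda\|u\|^2-\lambda\|v\|^2\Big\},\tag{3}$$
where $u$ and $v$ have coordinates in $[0,1]$. We apply $\Phi$ to the difference between the data and a simulated graph. On clean data and at the true parameter, this difference has a symmetric law, so trimming creates no bias.

**Algorithm 1 (Refine).** The input is a labelled subgraph $S$, a level $\theta\ge\sigma$ and a constant $\alpha\in(0,1)$.

1. Put $C_1=13\alpha^{-3/2}$, $r=4C_1\theta/\alpha$, $\lambda=100r$ and $\eta=K\theta n^{-3/2}$. Let $\mathcal N$ be the set of symmetric $K\times K$ matrices with entries in $\eta\mathbb Z\cap[0,\rho]$.
2. Draw fresh independent uniform variables $U_{ij}=U_{ji}$ on $[0,1]$. Let $A^{B,y}$ have zero diagonal and off-diagonal entries $\mathbb 1\{U_{ij}\le B_{y_iy_j}\}$. Put $M_{B,T}=(A_S-A^{B,y})\circ T[y]$, padded with zeros to size $n\times n$.
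3. Call $B\in\mathcal N$ *admissible* if $\max_k\sum_l|S_l||B_{kl}-\hat\Gamma_{kl}|\le C_1\theta$ and $\max_{T\in\mathcal T}\|M_{B,T}\|\le\lambda/2$.
4. Return an admissible $\tilde\Gamma$ minimizing $\max_{T\in\mathcal T}|\Phi(M_{B,T})|$, or $\hat\Gamma$ if there is none.

**Theorem 3.1.** *For each $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$, fix $\theta\ge\sigma$ and $x\ge0$, and let $S$ be any labelled subgraph chosen before $U$ is drawn. With probability at least $1-e^{-x}-3n^{-5}$, if*
$$c_*(S)\le\theta\qquad\text{and}\qquad\mu\ge\alpha\max(h,n/K),$$
*then*
$$\sum_{k\le l}|\Gamma_{kl}-\tilde\Gamma_{kl}|\le\frac{C\theta}{\mu}\cdot\frac{h+\sqrt{n(K^2+x)}}{\mu}.$$

Bound (1) has the form $K^2\cdot\text{cost}/\mu$. At constant confidence, Theorem 3.1 replaces its factor $K^2$ by $(h+K\sqrt n)/\mu$. It does so for a different estimator and a stronger cost. By (2), using the original cost loses at most a factor $\sqrt{K/\alpha}$. The refinement can therefore be run on the output of any subgraph search, including that of Bianco et al.

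### 3.2 SubRefine: Subgraph Search with a Guarantee

Bianco et al. observe that filtering on $A_S-\hat Q(S)$ confuses outliers with misclustered inliers. We avoid this by filtering before any labels are assigned. The filter deletes at most about one inlier per outlier. It leaves a matrix that is close to low rank, for which subgraph search reduces to dynamic programming.

**Algorithm 2 (SubRefine).** Given $\kappa\in(0,1)$, put $\varepsilon=\kappa/25$ and $q=\lceil K/\varepsilon\rceil$. The constants $C_*$ and $\alpha$ below depend only on $\kappa$.

1. *Filter.* Start from $J=\{1,\dots,n\}$. While $A_J$ has at least $q$ eigenvalues of modulus above $\sigma/\varepsilon$, let $P$ project onto eigenvectors for the $q$ largest in modulus. Delete one node from $J$, choosing $i$ with probability $P_{ii}/q$.
2. *Search.* Let $V\Lambda V^t$ be the part of the spectral decomposition of $A_J$ with eigenvalues of modulus above $\sigma/\varepsilon$. Round the entries of $V$ to multiples of $n^{-3}$ to get $\tilde V$, and put $L=\tilde V\Lambda\tilde V^t$. Find a largest labelled subgraph $S\subset J$ with $\|L_S-\Pi L_S\Pi\|\le4\sigma/\varepsilon$.
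3. *Relabel.* Freeze $B=\hat\Gamma$ and $D=\operatorname{diag}(|S_k|)$. Repeat the following $\lceil\log_2n\rceil$ times. Compute the rows $m_i$ of $A_SY(Y^tY)^{-1}$, and give each $i\in S$ a label $k$ minimizing $\|(m_i-B_k)D^{1/2}\|$.
4. *Project (optional).* View labelled subgraphs as words in $\{0,\dots,K\}^n$, with $0$ marking absent nodes. Replace $S$ by a Hamming-nearest $S'$ with $|S'|\ge(1-\gamma)n$ and $c_*(S')\le C_*\sigma$.
5. Run Algorithm 1 with $\theta=C_*\sigma$ if Step 4 was used, and with $\theta=C_*K\sigma$ otherwise.

**Theorem 3.2.** *For each $\kappa\in(0,1)$ there is a constant $C$ with the following property. Suppose that $n\ge C$ and*
$$\min_kn_k\ge\kappa n/K,\qquad 2\gamma n\le(1-\kappa)\min_kn_k,\qquad s\ge CK.$$
*For every adversary and every $x\ge0$, with probability at least $1-2e^{-x}-n^{-4}$, Algorithm 2 satisfies*
$$\operatorname{err}(\tilde\Gamma,\Gamma)\le CK^2\sqrt{\frac\rho n}\left(\sqrt{\frac{K^2+x}{n}}+\gamma+e^{-s/C}\right).$$
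*Without Step 4, the algorithm does not use $\gamma$, runs in time $n^{O(K^2/\kappa^2)}$, and satisfies the same bound multiplied by $K$.*

Suppose also that $s\ge C\log\frac1{\gamma+n^{-1/2}}$. At constant confidence the bound becomes
$$\operatorname{err}(\tilde\Gamma,\Gamma)=O\Big(\frac{K^3\sqrt\rho}{n}+\gamma K^2\sqrt{\frac\rho n}\Big).\tag{4}$$
For example, every fixed SBM with distinct rows is estimated in polynomial time with error $O(1/n+\gamma/\sqrt n)$.

### 3.3 Lower Bounds

**Theorem 3.3.** *There is an absolute constant $\delta>0$ such that the following holds. In (a) and (b), the labels $z$ are arbitrary and known to the estimator, and $\Gamma^0$ is any symmetric matrix with entries in $[\rho/4,\rho/2]$.*

*(a) Let $\gamma\le1/K$. For every estimator there are an adversary and a matrix $\Gamma$, with $0\le\Gamma_{kl}-\Gamma^0_{kl}\le\sqrt{\rho/n}$ for all $k,l$, such that with probability at least $1/4$,*
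$$\operatorname{err}\ge\delta\big(K^3\sqrt\rho/n+\gamma K^2\sqrt{\rho/n}\big).$$

*(b) Let $2\lfloor\gamma n\rfloor\ge\min_kn_k$. For every estimator there are an adversary and a matrix $\Gamma$, with at least half the separation of $\Gamma^0$, such that $\operatorname{err}\ge K\rho/4$ with probability at least $1/2$.*

*(c) Let $K=2$ and $\gamma=0$, with unknown independent uniform labels. For every estimator there is a matrix $\Gamma$ with $s\ge\delta$ such that $\operatorname{err}\ge\delta\sqrt{\rho/n}$ with probability at least $1/4$.*

The perturbation in (a) changes $\sqrt s$ by at most $K^{-1/2}$. Hence (4) is the minimax rate, even locally around any such $\Gamma^0$ that has twice the separation required for (4).

## 4 CONCLUSION

For separated communities of size $\Omega(n/K)$, we have determined the minimax rate and the breakdown point for estimating $\Gamma$ under node corruption. The results are theoretical: the constants and the exponent of the running time are large, and we report no experiments. The sharp dependence on $K$ uses the exhaustive Step 4. It remains open whether (4) can be reached in time polynomial in both $n$ and $K$. The least separation that suffices is also open, since Theorem 3.3(c) only rules out a small constant.

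# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 3.1

### A.1 The Noise

We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be symmetric of size at most $n$, with independent centred entries bounded by $2$ and of variance at most $2\rho$. Then $\mathbb P(\|X\|\ge C\sqrt{\rho n}+t)\le ne^{-t^2/C}$ for an absolute constant $C$. Since $\rho n\ge K^2\log n$, taking $C_0$ large gives
$$\mathbb P(\|X\|>t)\le e^{-t}\,2^{-K^2}n^{-5}\qquad\text{for all }t\ge\sigma/2.\tag{5}$$

**Lemma A.1.** *The following event $\mathcal E$ has probability at least $1-2n^{-5}$: for all $T\in\mathcal T$ and all $k$,*
$$\|E\circ T[z]\|\le\sigma,\qquad\|((E\circ T[z])\mathbf 1)_{\Omega_k}\|\le\sigma\sqrt{n_k+n/K}.$$

*Proof.* The diagonal of $E$ has norm at most $1$, so the first bound follows from (5).

The second norm is a convex $\sqrt{2n}$-Lipschitz function of the edges. Its second moment is at most $2n_k\rho n$, so its median is at most $\sigma\sqrt{n_k}/2$. By Talagrand's convex concentration inequality, it exceeds its median by $t$ with probability at most $2e^{-t^2/(8n)}$. For $t=\frac\sigma2\sqrt{n/K}$ this is at most $2n^{-C_0^2K/32}$. Take a union bound over the $K2^K$ choices of $k$ and $T_k$. ∎

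### A.2 The Trimmed Sum

Let $f_M(u,v)$ be the objective in (3). For $\|M\|\le\lambda/2$, it is strongly convex in $u$ and strongly concave in $v$. So the minimum and maximum commute, and the saddle point $(u,v)$ is unique and continuous in $M$. Put $w(M)=\mathbf 1-u-v$.

The optimality conditions say that $u$ and $v$ are the coordinatewise projections of $Mw/\lambda$ and $-Mw/\lambda$ onto $[0,1]$. Hence
$$w_i=\big(1-|(Mw)_i|/\lambda\big)_+\in[0,1].\tag{6}$$
The right side is a $\frac12$-contraction in $w$, so iterating it computes $\Phi$ to any polynomial accuracy in polynomial time.

Let $d(M,M')$ be the least size of a node set $H$ with $M_{H^c}=M'_{H^c}$. This is a metric.

**Lemma A.2.** *On symmetric matrices of norm at most $\lambda/2$:*

1. *$\Phi(-M)=-\Phi(M)$.*
2. *$|\Phi(M)-\Phi(M')|\le2\lambda\,d(M,M')$.*
3. *Along a segment with direction $N$, the derivative of $\Phi$ at $M$ is $w(M)^tNw(M)$.*
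4. *Let $w^{(i)}$ be the weight vector of $M$ with node $i$ deleted, extended by $w^{(i)}_i=0$. Then $1-w_i\le(|(Mw^{(i)})_i|+2\|M\|)/\lambda$.*

*Proof.* Item 1 follows from $f_{-M}(u,v)=-f_M(v,u)$.

For item 2, write $\Phi=\max_v\min_uf_M$ and restrict the minimum to $u_H=\mathbf 1-v_H$. This gives $\Phi(M)\le\Phi(M_{H^c})+\lambda|H|$. By item 1, $|\Phi(M)-\Phi(M_{H^c})|\le\lambda|H|$. Apply this to both $M$ and $M'$.

For item 3, let $(u',v')$ be the saddle point of $M'$. The saddle inequalities give
$$(f_{M'}-f_M)(u',v)\le\Phi(M')-\Phi(M)\le(f_{M'}-f_M)(u,v').$$
Let $M'\to M$ along the segment and use continuity of the saddle point.

For item 4, both $w$ and $w^{(i)}$ satisfy (6) at every coordinate other than $i$. Thus $\|w-w^{(i)}\|^2\le\frac14\|w-w^{(i)}\|^2+1$, and so $\|w-w^{(i)}\|\le2$. Now use $1-w_i\le|(Mw)_i|/\lambda$. ∎

For the analysis, we extend $\Phi$ to all symmetric $n\times n$ matrices. Put
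$$\Phi^+(M)=\inf_{\|M'\|\le\lambda/2}\{\Phi(M')+2\lambda\,d(M,M')\}.$$
By item 2, the function $(\Phi^+(M)-\Phi^+(-M))/2$ extends $\Phi$. It is odd and $2\lambda$-Lipschitz for $d$. We still call it $\Phi$.

### A.3 The Statistic on Clean Data

Call a symmetric $B\in[0,\rho]^{K\times K}$ *local* if $\max_k\sum_ln_l|B_{kl}-\Gamma_{kl}|\le r$. Define
$$X_{B,T}=(A^0-A^{B,z})\circ T[z],\qquad\mathcal L(B)=\sum_{i\ne j}|B_{z_iz_j}-\Gamma_{z_iz_j}|,\qquad T^B=\operatorname{sign}(\Gamma-B).$$

**Lemma A.3.** *For local $B$ and $T\in\mathcal T$,*
$$|\mathbb E\Phi(X_{B,T})|\le2\mathcal L(B),\qquad\mathbb E\Phi(X_{B,T^B})\ge\mathcal L(B)/2,$$
$$\mathbb P\big(|\Phi(X_{B,T})-\mathbb E\Phi(X_{B,T})|\ge t\big)\le2e^{-t^2/(2\lambda^2n)}.$$

*Proof.* The $n$ families $(A^0_{ij},U_{ij})_{j<i}$ are independent. Changing one of them moves $X_{B,T}$ by at most $1$ in the metric $d$. The tail bound is therefore McDiarmid's inequality.

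For $t\in[0,1]$, let $X=X_{\Gamma+t(B-\Gamma),T}$ and $g(t)=\mathbb E\Phi(X)$. At $t=0$, $X$ and $-X$ have the same law, so $g(0)=0$. Let $X^{ij,a}$ be $X$ with the simulated edge $ij$ set to $a\in\{0,1\}$. The expectation is multilinear in the edge probabilities, so
$$g'(t)=2\sum_{i<j}(\Gamma-B)_{z_iz_j}T_{z_iz_j}\,\mathbb EI_{ij},\qquad I_{ij}=\tfrac12T_{z_iz_j}\big(\Phi(X^{ij,0})-\Phi(X^{ij,1})\big).$$
It suffices to prove $\frac12\le\mathbb EI_{ij}\le2$.

We always have $|I_{ij}|\le\lambda$. By locality, the absolute row sums of $\mathbb EX$ are at most $r$. So (5) gives $\|X\|\le2r$ outside an event of probability at most $e^{-r}$.

Suppose that $\|X\|\le2r$. Every $M$ on the segment from $X^{ij,0}$ to $X^{ij,1}$ then has norm at most $3r$. By item 3 of Lemma A.2, $I_{ij}$ is the average of $w_iw_j$ over this segment. In particular $I_{ij}\le1$.

The vector $w^{(i)}$ is constant on the segment and depends only on $X$ with node $i$ deleted. Define it to be $0$ whenever that submatrix has norm above $\lambda/2$, and put $\xi_i=|(Xw^{(i)})_i|$. Row $i$ of $X$ is independent of $w^{(i)}$, so
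$$\mathbb E\xi_i\le r+\sqrt{2\rho n}\le2r.$$
When $\|X\|\le2r$, item 4 gives $1-w_i\le(\xi_i+7r)/\lambda$ along the segment, and likewise for $j$. Since $w_iw_j\ge1-(1-w_i)-(1-w_j)$,
$$1-18r/\lambda-(1+\lambda)e^{-r}\le\mathbb EI_{ij}\le1+\lambda e^{-r}.$$
As $\lambda=100r$ and $r\ge\sigma$ is large, the claim follows. ∎

### A.4 Conclusion of the Proof

We may assume $\min_kn_k\ge\alpha n/K$, since otherwise the hypothesis on $\mu$ never holds. This minimum is at least $\alpha\sqrt n\ge2$, so
$$\mathcal L(B)\ge\tfrac12(\min_kn_k)^2\|B-\Gamma\|_1.\tag{7}$$
Put $\tau=\lambda\sqrt{n(K^2+x)}$. Let $B^\circ\in\mathcal N$ be obtained by rounding the entries of $\Gamma$ down. Since $n\eta\le\theta$, it is local. Also $\mathcal L(B^\circ)\le n^2\eta\le\tau$.

**Step 1: admissible matrices are local.** Work on $\mathcal E$ and assume the hypotheses on $S$. Both $|S_k|$ and $n_k$ are at most $|G_k|+h\le2|G_k|/\alpha$.

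On $G\times G$ we have $R-E=(\Gamma-\hat\Gamma)[z]$. Take $T=\operatorname{sign}(\Gamma-\hat\Gamma)$. Then every row of $(R_G-E_G)\circ T[z]_G$ indexed by $G_k$ sums to $\sum_l|G_l||\Gamma_{kl}-\hat\Gamma_{kl}|$.

We bound the Euclidean norm of these row sums, for $R$ and for $E$, by that of the full row sums plus the contribution of the at most $h$ columns outside $G$. This gives
$$\sqrt{|G_k|}\sum_l|G_l||\Gamma_{kl}-\hat\Gamma_{kl}|\le\theta\sqrt{|S_k|}+\theta\sqrt h+\sigma\sqrt{n_k+n/K}+\sigma\sqrt h\le6\theta\sqrt{|G_k|/\alpha}.$$
Consequently,
$$\max_k\sum_l|S_l||\Gamma_{kl}-\hat\Gamma_{kl}|\le12\alpha^{-3/2}\theta.\tag{8}$$
Since $n_l\le2|S_l|/\alpha$, every admissible $B$ is local.

**Step 2: $B^\circ$ is admissible.** The first admissibility condition follows from (8) and $n\eta\le\theta$. Apply (5) conditionally on $S$. With probability at least $1-n^{-5}$, we have $\|(A^{B^\circ,y}-B^\circ[y])\circ T[y]\|\le\sigma$ for all $T$. The norm of a symmetric matrix is at most its largest absolute row sum, so
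$$\|M_{B^\circ,T}\|\le\theta+C_1\theta+\sigma\le\lambda/2.$$

**Step 3: the clean statistic separates candidates.** By Lemma A.3 and a union bound over $\mathcal T$, with probability at least $1-e^{-x}/2$,
$$\max_T|\Phi(X_{B^\circ,T})|\le5\tau.\tag{9}$$
Now let $B\in\mathcal N$ be local with $\mathcal L(B)\ge C_2\tau$. The inequality
$$\Phi(X_{B,T^B})\ge\mathcal L(B)/4\tag{10}$$
fails with probability at most $2\exp(-\mathcal L(B)^2/(32\lambda^2n))$. For $C_2$ large in terms of $\alpha$, (7) gives
$$\frac{\mathcal L(B)^2}{32\lambda^2n}\ge\frac{C_2^2(K^2+x)}{64}+\frac{C_2K\mathcal L(B)}{64\lambda\sqrt n}\ge3(K^2+x)+\frac{\|B-\Gamma\|_1}{\eta}.$$
Summing coordinate by coordinate, $\sum_{B\in\mathcal N}e^{-\|B-\Gamma\|_1/\eta}\le4^{K^2}$. So (10) holds for all such $B$ with probability at least $1-e^{-x}/2$.

**Step 4: transfer to the data.** The matrices $M_{B,T}$ and $X_{B,T}$ agree on $G\times G$, so their $\Phi$-values differ by at most $2\lambda h$. By (9) and the minimality of $\tilde\Gamma$,
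$$\max_T|\Phi(X_{\tilde\Gamma,T})|\le5\tau+4\lambda h.$$
Since $\tilde\Gamma$ is local, (10) gives $\mathcal L(\tilde\Gamma)\le\max(C_2\tau,\,20\tau+16\lambda h)$. Finish with (7) and $\min_kn_k\ge\mu$. ∎

The argument applies to every minimizer. The theorem can therefore be used after any renaming of the labels of $S$ that does not depend on $U$. Evaluating $\Phi$ only to additive accuracy $1$ changes only the constant.

## B PROOF OF THEOREM 3.2

We work on $\mathcal E$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa$, and we take $s/K$ and $n$ large relative to them. Put $b=\gamma n\le\frac12\min_kn_k$ and $\Delta^2=K\rho s$.

### B.1 Filtering without Labels

**Lemma B.1.** *Let $M$ be symmetric, with $\|M_I-Q\|\le\sigma$ for some index set $I$ and some $Q$ of rank at most $K$. Let $P$ project onto eigenvectors of $M$ for its $q>K$ eigenvalues of largest modulus. Let $\vartheta>0$ be the smallest of these moduli. Then*
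$$\sum_{i\in I}P_{ii}\le\frac{q+K}2+\frac{q\sigma}{2\vartheta}.$$

*Proof.* Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $P_I$, padded with zeros. They lie in $[0,1]$, and at most $q$ are nonzero. It suffices to prove that
$$p_j+p_{j'}\le1+\sigma/\vartheta\qquad\text{whenever }j+j'=q+K+1\text{ and }j,j'\le q.$$
Indeed, we can then sum over $K<j\le q$ and bound the first $K$ eigenvalues by $1$.

We may assume $p_j,p_{j'}>0$. Let $\mathcal V_j\subset\mathbb R^I$ be the span of the top $j$ eigenvectors of $P_I$, extended by zeros. Both $P$ and $MP$ are injective on $\mathcal V_j$ and on $\mathcal V_{j'}$. The subspaces $MP(\mathcal V_j\cap\ker Q)$ and $P\mathcal V_{j'}$ lie in the range of $P$, and their dimensions sum to at least $q+1$. So there are unit vectors $u\in\mathcal V_j\cap\ker Q$ and $v\in\mathcal V_{j'}$ such that $MPu$ is a positive multiple of $Pv$.

Write $\|Pu\|=\cos\phi$ and $\|Pv\|=\cos\psi$, with $\phi,\psi\in[0,\pi/2]$. The singular values of $M$ are at least $\vartheta$ on the range of $P$, and at most $\vartheta$ on its orthogonal complement. Hence
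$$\sigma\ge v^tMu\ge\vartheta\cos\phi\cos\psi-\vartheta\sin\phi\sin\psi=\vartheta\cos(\phi+\psi).$$
Therefore
$$p_j+p_{j'}-1\le\cos^2\phi+\cos^2\psi-1=\cos(\phi+\psi)\cos(\phi-\psi)\le\sigma/\vartheta.\qquad∎$$

Apply the lemma with $M=A_J$, $I=J\cap F$ and $Q=\Gamma[z]_I$. Each deletion removes an inlier with conditional probability at most $\frac12+\varepsilon$.

Let $N_{\rm in}$ and $N_{\rm out}$ count the deleted inliers and outliers, and put $t=N_{\rm in}+N_{\rm out}$. Azuma's inequality and a union bound over $t\le n$ show that, with probability at least $1-n^{-5}$,
$$N_{\rm in}-N_{\rm out}\le2\varepsilon t+C\sqrt{t\log n}\le3\varepsilon t+C'\log n.$$
Since $t\le2b+N_{\rm in}-N_{\rm out}$, this gives
$$N_{\rm in}-N_{\rm out}\le7\varepsilon b+C\log n.\tag{11}$$

### B.2 The Search and Its Overlap

The size of $S$ and the value $\|L_S-\Pi L_S\Pi\|$ depend only on the Gram matrix of the columns of $[\tilde V_S,Y]$. This is because two such matrices with the same Gram matrix differ by an orthogonal map.

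The Gram matrix is a sum of one term per node. It has fewer than $q+K$ rows, and its entries are multiples of $n^{-6}$ in $[-n,n]$. It therefore takes $n^{O(q^2)}$ values. Scan the nodes of $J$, trying the $K+1$ choices for each and storing one labelled subgraph per attainable value. This solves Step 2 in time $n^{O(q^2)}$. Since $|\mathcal N||\mathcal T|\le n^{O(K^2)}$, the stated running time follows. As usual, we count spectral decompositions as polynomial-time operations.

We have $\|A_J-L\|\le\sigma/\varepsilon+1$, so the criterion of Step 2 differs from $c(S)$ by at most $3\sigma/\varepsilon$. The set $J\cap F$ with its true labels has cost at most $2\sigma$, and is thus feasible. The output of Step 2 therefore satisfies $c(S)\le7\sigma/\varepsilon$ and
$$|J\setminus S|\le|J\setminus F|\le b-N_{\rm out}.$$
From now on let $I=S\cap F$. By (11),
$$n-|I|\le b+N_{\rm in}+(b-N_{\rm out})\le(2+7\varepsilon)b+C\log n.\tag{12}$$
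As $2b\le(1-\kappa)n_k$ and $n_k\ge\kappa\sqrt n$, we get $|I\cap\Omega_k|\ge\kappa n_k/2$ for all $k$.

**Lemma B.2.** *Suppose that $c(S)\lesssim\sigma$, and that $I=S\cap F$ contains at least $\kappa n_k/2$ nodes of each $\Omega_k$. After renaming the labels, at most $\kappa\min_kn_k/4$ nodes of $I$ are mislabelled. In particular, $|G_k|\ge\kappa n_k/4$ for all $k$.*

*Proof.* The matrix $N=\hat\Gamma[y]_I-\Gamma[z]_I$ has rank at most $2K$ and norm $\lesssim\sigma$. Call $i\in I$ *typical* if row $i$ of $N$ has squared norm below $\kappa\Delta^2/8$. The number of other nodes is $\lesssim K\sigma^2/\Delta^2\asymp n/s$, which is at most $\kappa\min_kn_k/4$.

Rows of $\Gamma[z]_I$ from different communities are at squared distance at least $\kappa\Delta^2/2$. So typical nodes with the same label belong to the same community. Every community contains a typical node, and there are only $K$ labels. On typical nodes, labels and communities therefore correspond bijectively. ∎

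Rename the labels as in the lemma. By (12), $h\lesssim n/K$, and so $|S_k|\asymp|G_k|\asymp n_k$.

### B.3 Relabelling

Let $Y^0$ be the membership matrix produced by Step 2, and let $B,D$ be as in Step 3. Define reference labels $z^*$ on $S$ by using the true labels on $I$ and the labels from Step 2 elsewhere. Let $Z^*$ be their membership matrix. Their class sizes are $\asymp n_k$.

**Initial bounds.** The $G\times G$ and $I\times G$ submatrices of $N$ are $Z_G(B-\Gamma)Z_G^t$ and $(Y^0_IB-Z_I\Gamma)Z_G^t$. Both have norm $\lesssim\sigma$, and $Z_G^tZ_G\asymp D$. Hence
$$\|D^{1/2}(B-\Gamma)D^{1/2}\|\lesssim\sigma,\qquad\|(Y^0-Z^*)\Gamma D^{1/2}\|\lesssim\sigma,\tag{13}$$
where the second bound uses the first to replace $B$ by $\Gamma$.

For any labels $y$ on $S$ with class sizes $\lesssim n_k$, the identity $\Gamma[y]-\Gamma[z^*]=(Y-Z^*)\Gamma Y^t+Z^*\Gamma(Y-Z^*)^t$ gives
$$\|\Gamma[y]-\Gamma[z^*]\|\lesssim\|(Y-Z^*)\Gamma D^{1/2}\|.\tag{14}$$
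Put $W=A_S-\Gamma[z^*]$. By (13), (14) and the cost bound from Step 2, $\|W\|\lesssim\sigma$. Also $W_I=E_I$.

For a row vector $v$, write $|v|=\|vD^{1/2}\|$. Put $\Delta_1=\min_{k\ne k'}|\Gamma_k-\Gamma_{k'}|\asymp\Delta$. By (13), $\max_k|B_k-\Gamma_k|\lesssim\sqrt{K\rho}$, so this maximum is at most $\Delta_1/16$.

**An invariant.** Let $\ell(y)=\sum_{i\in S}|\Gamma_{y_i}-\Gamma_{z_i^*}|^2$. We claim that $\ell(y)\le C_3K\sigma^2$ in every round, for a large constant $C_3$. Initially this follows from (13), because the matrix there has rank at most $K$.

Suppose it holds for $y$. Then $y$ differs from $z^*$ on $\lesssim C_3n/s$ nodes. Its class sizes are thus within a factor $2$ of those of $z^*$. With $D_y=Y^tY$,
$$A_SYD_y^{-1}=Z^*\Gamma+Z^*\Gamma(Z^*-Y)^tYD_y^{-1}+WYD_y^{-1}.$$
If $z_i^*=k$, then row $i$ of the middle term has $|\cdot|$-norm
$$\lesssim\|(Z^*-Y)\Gamma_k^t\|\le\sqrt{\ell(y)/D_{kk}}\lesssim\sqrt{C_3K^2\rho}.$$
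This is at most $\Delta_1/16$, because $s/K$ is large. Let $g_i$ be row $i$ of the last term. If the new label of $i$ is $k'\ne k$, then
$$|\Gamma_k-\Gamma_{k'}|\le2|m_i-B_k|+\Delta_1/8\le2|g_i|+3\Delta_1/8,$$
and so
$$|g_i|\ge|\Gamma_k-\Gamma_{k'}|/4.\tag{15}$$
The new labels $y'$ therefore satisfy $\ell(y')\le16\sum_i|g_i|^2\lesssim K\|W\|^2$. The implied constant does not depend on $C_3$, which proves the claim.

**Contraction.** Let $e(y)$ count the mislabelled nodes of $I$. By (15), for a constant $a\in(0,1)$, each $i\in I$ that is mislabelled by $y'$ satisfies
$$\sum_l(WY)_{il}^2/n_l\ge4a^2K\rho s.$$
Write $(WY)_I=(EZ)_I+H$, where
$$H=E_I(Y_I-Z_I)+W_{I\times(S\setminus I)}Y_{S\setminus I}-E_{I\times I^c}Z_{I^c}.$$
Then $\|H\|_{\mathrm{Fr}}^2\lesssim\sigma^2(e(y)+n-|I|)$.

Let $\nu$ count the nodes $i$ for which $|(EZ)_{il}|\ge a\sqrt{\rho sn_l}$ for some $l$. Every other node of $I$ mislabelled by $y'$ has $\|H_i\|^2\ge a^2\kappa\rho ns$. Since $s$ is large,
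$$e(y')\le\nu+\tfrac12\big(e(y)+n-|I|\big).$$
After $\lceil\log_2n\rceil$ rounds, $e(y)\le2\nu+n-|I|+1$.

To bound $\nu$, split $E$ into its diagonal and its two strictly triangular parts, and put $t_l=\frac a3\sqrt{\rho sn_l}$. The diagonal contributes at most $\rho<t_l$ to $|(EZ)_{il}|$. Since $s\le\rho n/K$, we have $t_l\lesssim\rho n_l$.

By Bernstein's inequality, a given row of a triangular part contributes at least $t_l$ in absolute value for some $l$ with probability at most $2Ke^{-s/C'}\le e^{-s/C}$. The rows of each triangular part are independent. Hoeffding's inequality then gives, with probability at least $1-e^{-x}$,
$$\nu\le2ne^{-s/C}+2\sqrt{n(1+x)}.$$

The invariant also gives $e(y)\lesssim n/s$. Together with (12), the output of Step 3 satisfies
$$\mu\gtrsim n/K,\qquad h\lesssim n/K,\qquad h\lesssim b+ne^{-s/C}+\sqrt{n(1+x)}.\tag{16}$$

### B.4 Conclusion of the Proof

**Without Step 4.** By (14) and the invariant,
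$$c(S)\le2\|A_S-\Gamma[y]\|\lesssim\sqrt K\sigma.$$
By (2), $c_*(S)\lesssim K\sigma$. Theorem 3.1 and (16) give the claimed bound.

**With Step 4.** We first check that $F$, with its true labels, is feasible. Put $X=(E\circ T[z])_F$. The signed residual of $F$ is $X-\Pi X\Pi$, which has norm at most $2\sigma$. Its vector of row sums is $X\mathbf 1-\Pi X\mathbf 1$. On $F\cap\Omega_k$, this vector has norm at most
$$\|(X\mathbf 1)_{F\cap\Omega_k}\|\le\sigma\sqrt{n_k+n/K}+\sigma\sqrt b\lesssim\sigma\sqrt{|F\cap\Omega_k|}.$$
So $c_*(F)\le C_*\sigma$ for $C_*$ large.

The Hamming distance from $S$ to $F$ is at most $h(S)$. The same therefore holds for $S'$, and $h(S')\le2h(S)$.

The set $S'$ contains at least $n_k-2b\ge\kappa n_k$ inliers of each community, so Lemma B.2 applies to it. After the renaming given by that lemma,
$$\mu(S')\ge\kappa\min_kn_k/4,\qquad h(S')\le2b+\kappa\min_kn_k/4.$$
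If this renaming is not the identity, then at least $\kappa\min_kn_k/4$ nodes were mislabelled before it. In that case $\kappa\min_kn_k/4\le2h(S)$. In both cases, the renamed $S'$ has $h(S')\le2b+2h(S)$ and satisfies (16). Apply Theorem 3.1 with $\theta=C_*\sigma$.

The failure probabilities sum to at most $2e^{-x}+n^{-4}$. ∎

## C PROOF OF THEOREM 3.3

Let $a>0$ be a small absolute constant, and let $\Omega_1$ be a smallest community. For $p\in[\rho/4,\rho/2]$, we have $\mathrm{KL}(\mathrm{Ber}(p+\eta)\,\|\,\mathrm{Ber}(p))\le8\eta^2/\rho$.

We use the following two-point bound. Suppose that $\operatorname{err}(\Gamma,\Gamma')\ge2t$ and that the two observed laws are at total variation distance at most $\beta$. Then under one of them, any estimator has error at least $t$ with probability at least $(1-\beta)/2$. Note also that $\operatorname{err}(\Gamma,\Gamma')\ge|\sum_{k\le l}(\Gamma_{kl}-\Gamma'_{kl})|$.

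**(a)** It suffices to obtain each of the two terms separately.

*Sampling term.* Put $N=K(K+1)/2$ and $\eta=aK\sqrt\rho/n$. For $\omega\in\{0,1\}^N$, viewed as a symmetric matrix, let $\Gamma^\omega=\Gamma^0+\eta\omega$. Each resulting graph law has divergence at most $4a^2K^2$ from the law under $\Gamma^0$. This also bounds the mutual information between a uniform $\omega$ and the graph.

Fix a matrix $B$ and a naming of its labels. The set of $\omega$ with $\|B-\Gamma^\omega\|_1\le\eta N/16$ has Hamming diameter at most $N/8$. By Hoeffding's inequality, its uniform measure is at most $e^{-9N/32}$. Over all renamings, the measure is at most $K!\,e^{-9N/32}\le e^{-N/4}$, provided that $K$ exceeds an absolute constant $K_0$.

By Fano's inequality, the probability that an estimator has error at most $\eta N/16$ is then at most
$$\frac{4a^2K^2+\log2}{N/4}\le\frac12.$$
For $K\le K_0$, apply Pinsker's inequality and the two-point bound to the all-zero and all-one $\omega$. In both cases we obtain order $\eta N\asymp K^3\sqrt\rho/n$.

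*Corruption term.* Put $\eta=a\gamma K\sqrt{\rho/n}$. Obtain $\Gamma^1$ by adding $\eta$ to the off-diagonal entries in the first row and column of $\Gamma^0$.

The two models differ only in the vectors $(A^0_{ij})_{j\notin\Omega_1}$ for $i\in\Omega_1$, and these vectors are independent. By Pinsker's inequality, the two laws of each vector are at total variation distance at most $2a\gamma K$. Couple each vector maximally. The expected number of disagreeing vectors is at most $2a\gamma Kn_1\le2a\gamma n$. So this number exceeds $\gamma n$ with probability at most $2a$.

Under $\Gamma^0$, the adversary samples the coupled graph and outputs it whenever its budget allows. Under $\Gamma^1$, it does nothing. The observed laws are within $2a$ in total variation, while $\operatorname{err}(\Gamma^0,\Gamma^1)\ge(K-1)\eta$. The two-point bound applies.

**(b)** Obtain $\Gamma^1$ by adding $\rho/2$ to every entry in the first row or column of $\Gamma^0$. Then $\operatorname{err}(\Gamma^0,\Gamma^1)\ge K\rho/2$.

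Differences between the other rows are unchanged. The weighted squared distance from the new first row to any other is at least $(n-n_1)\rho^2/16\ge n\rho^2/32$. All such distances in $\Gamma^0$ are at most $n\rho^2/16$. So $\Gamma^1$ has at least half the separation of $\Gamma^0$.

Split $\Omega_1$ into sets $H_0,H_1$, each of size at most $\lfloor\gamma n\rfloor$. For $j\in\{0,1\}$, draw the edges within $H_j$, and from $H_j$ to $\Omega_1^c$, according to $\Gamma^j$. Draw the edges within $\Omega_1^c$ from their common law, and put no edges between $H_0$ and $H_1$. For each $j$, this graph is a corruption of the model $\Gamma^j$ with outlier set $H_{1-j}$. Apply the two-point bound with $\beta=0$.

**(c)** Put $p=\rho/2$ and $\eta=a\sqrt{\rho/n}$. Let $\Gamma^\pm$ have diagonal entries $p\pm\eta$ and off-diagonal entries $p\mp\eta$. Both have $s=2a^2$, and $\operatorname{err}(\Gamma^+,\Gamma^-)=6\eta$.

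Put $t=\eta^2/(p(1-p))\le4a^2/n$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. The $\chi^2$ divergence of either graph law from the Erdős–Rényi law with parameter $p$ satisfies
$$1+\chi^2=\mathbb E\prod_{i<j}(1+t\xi_i\xi_j)\le\mathbb Ee^{t(\sum_i\xi_i)^2/2}\le(1-tn)^{-1/2}.$$
For small $a$, the two laws are therefore within $1/2$ in total variation. The two-point bound finishes the proof. ∎
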